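# A Short Proof of the Weak Ergodic Theorem for a Discrete Nonlinear Oscillator with Damping

Claude

*Autonomous unpublished manuscript*

We give a short proof of Khatibzadeh's (2011) weak ergodic theorem for a two-step proximal scheme governed by a maximal monotone operator $A$ in a Hilbert space. Suppose that the step sizes $\lambda_n>0$ have infinite sum and that the coefficients $\alpha_n\in[0,1]$ are nonincreasing and tend to zero. Then the weighted averages of the iterates converge weakly to a zero of $A$ if and only if the iterates are bounded. The proof rests on one telescoping inequality and does not need the original hypothesis $\alpha_n/\lambda_n\to0$. A variant covers all coefficients in $[0,1]$, monotone or not, that converge to a limit less than $1$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $|\cdot|$ are its inner product and norm, and $\rightharpoonup$ stands for weak convergence. We fix a maximal monotone operator $A\subset H\times H$. This means that $(y-y',x-x')\ge0$ whenever $[x,y],[x',y']\in A$, and that every $p\in H$ can be written as $p=x+y$ with $[x,y]\in A$. For $\lambda>0$, the resolvent $(I+\lambda A)^{-1}$ is denoted by $J_\lambda$.

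Applying central differences to the damped oscillator

$$u''(t)+\gamma u'(t)+Au(t)\ni0,\qquad\gamma>0,\tag{1.1}$$

Khatibzadeh [1] obtained the scheme

$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big),\qquad n\ge0,\tag{1.2}$$

where $\lambda_n>0$ and $0\le\alpha_n\le1$. He takes $u_{-1}=0$; here $u_{-1},u_0\in H$ are arbitrary. Put

$$\Lambda_n=\sum_{k=1}^n\lambda_k,\qquad w_n=\frac1{\Lambda_n}\sum_{k=1}^n\lambda_ku_k.$$

His main result [1, Theorem 2.2] assumes that $\Lambda_n\to+\infty$, that $\alpha_n/\lambda_n\to0$, and that

$$\{\alpha_n\}\text{ is nonincreasing and tends to }0.\tag{1.3}$$

It states that $w_n$ converges weakly to a zero of $A$ if and only if $\{u_n\}$ is bounded.

For $\alpha_n=0$, (1.2) is the proximal point algorithm, whose ergodic theory goes back to Brézis and Lions [2] and Lions [3]; see also the survey [4]. Reversing the sign of $\alpha_n$ gives the inertial proximal method of Alvarez and Attouch [5], an inexact form of which is studied in [6]. Iterations on more general combinations of past iterates are treated in [7].

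The proof in [1] is the closest earlier argument. It starts with a two-index estimate comparing $u_{m+1}$ with $u_{n+1}$, whose error terms are controlled by $\alpha_n/\lambda_n\to0$. From this it deduces that $w_n$ converges weakly, and a second estimate then shows that the limit is a zero. We show that the two-index estimate can be dropped, together with the hypothesis that serves it. A one-step inequality gives the boundedness of the iterates, the existence of a zero, and the convergence of the averages.

The ingredients are known. The telescoping in Lemma 2.1 occurs in [1, (2.9) and (2.10)]. Identifying the cluster points before proving that there is only one is the classical order of argument, used by Brézis and Browder [8] and Passty [9]. The uniqueness argument comes from Opial [10], and testing at the decomposition $p=x+y$ is Minty's device [11]. Our contribution is to observe that these suffice for (1.2) under weaker hypotheses. Every step is written out, and no convergence theorem or Opial-type lemma is quoted.

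From now on, $\{u_n\}$ is a solution of (1.2) with $0\le\alpha_n\le1$, $\lambda_n>0$ and $\Lambda_n\to+\infty$. The last condition ensures that averaging preserves limits: if $s_n\to s$ in $\mathbb R$, then $\Lambda_n^{-1}\sum_{k=1}^n\lambda_ks_k\to s$. (The first $N$ terms contribute $o(1)$ to the error, and the others at most $\sup_{k>N}|s_k-s|$.)

## 2. Main Results

We begin with the only estimate that is needed. For $x\in H$ and $n\ge0$, set

$$E_n(x)=|u_n-x|^2+\alpha_n|u_{n-1}-x|^2.$$

**Lemma 2.1.** *If $\{\alpha_n\}$ is nonincreasing, then for all $[x,y]\in A$ and $n\ge0$,*

$$2\lambda_{n+1}(y,u_{n+1}-x)\le E_n(x)-E_{n+1}(x).\tag{2.1}$$

*Proof.* Let $v=(1-\alpha_n)u_n+\alpha_nu_{n-1}$, so that $(v-u_{n+1})/\lambda_{n+1}\in Au_{n+1}$. We use in turn the monotonicity of $A$, the inequality $2(a-b,b)\le|a|^2-|b|^2$, and the convexity of $|\cdot|^2$:

$$\begin{aligned}
2\lambda_{n+1}(y,u_{n+1}-x)&\le2(v-u_{n+1},u_{n+1}-x)\\
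&\le|v-x|^2-|u_{n+1}-x|^2\\
&\le(1-\alpha_n)|u_n-x|^2+\alpha_n|u_{n-1}-x|^2-|u_{n+1}-x|^2.
\end{aligned}\tag{2.2}$$

Since $\alpha_{n+1}\le\alpha_n$, the last line is at most $E_n(x)-E_{n+1}(x)$. □

The next theorem is [1, Theorem 2.2] without the assumption $\alpha_n/\lambda_n\to0$.

**Theorem 2.2.** *Assume that $\sum_{n=1}^{+\infty}\lambda_n=+\infty$ and that $\{\alpha_n\}\subset[0,1]$ satisfies (1.3). Then $w_n$ converges weakly to an element of $A^{-1}(0)$ if and only if $\{u_n\}$ is bounded.*

*Proof.* (i) Let $p\in A^{-1}(0)$. By (2.1) with $[x,y]=[p,0]$, the nonnegative sequence $E_n(p)$ is nonincreasing. Hence $\{u_n\}$ is bounded, which proves necessity. Since $\alpha_n\to0$, it also follows that $|u_n-p|^2=E_n(p)-\alpha_n|u_{n-1}-p|^2$ converges.

(ii) Conversely, let $\{u_n\}$ be bounded. Then $\{w_n\}$ is bounded, so it has a weak cluster point. Let $w_{n_j}\rightharpoonup p$, and write $p=x+y$ with $[x,y]\in A$. Summing (2.1) gives

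$$2(y,w_n-x)\le\frac{E_0(x)}{\Lambda_n}.\tag{2.3}$$

Letting $n=n_j\to+\infty$, we obtain $|y|^2=(y,p-x)\le0$. Thus $y=0$ and $p=x\in A^{-1}(0)$.

(iii) Let $p$ and $q$ be weak cluster points of $\{w_n\}$. Both are zeros by (ii), so by (i) the sequence

$$2(u_n,p-q)=|u_n-q|^2-|u_n-p|^2+|p|^2-|q|^2$$

converges. Its averages $2(w_n,p-q)$ therefore converge too. Passing to the two subsequences gives $(p,p-q)=(q,p-q)$, that is, $p=q$. The bounded sequence $\{w_n\}$ has just one weak cluster point, so $w_n\rightharpoonup p\in A^{-1}(0)$. □

*Remark 2.3.* In (ii), boundedness serves only to produce a weak cluster point. So under the assumptions of Theorem 2.2, either $A$ has a zero and $w_n$ converges weakly to a zero, or $A$ has none and $|w_n|\to+\infty$.

*Remark 2.4.* The strong convergence results [1, Theorems 2.5 and 2.6] do not assume $\alpha_n/\lambda_n\to0$, but their proofs draw on that of the ergodic theorem, where it is used. The proof above supplies what they take from it under their stated hypotheses.

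This completes the proof of the theorem of [1]. The same three steps also work for nonmonotone coefficients and for constant ones in $[0,1)$, after a change of weights. The weights below are those of Attouch and Cabot [12], with the sign of the inertial coefficient reversed.

**Theorem 2.5.** *Assume that $\sum_{n=1}^{+\infty}\lambda_n=+\infty$, that $\{\alpha_n\}\subset[0,1]$, and that $\alpha_n\to\alpha<1$. Then $w_n$ converges weakly to an element of $A^{-1}(0)$ if and only if $\{u_n\}$ is bounded.*

*Proof.* Define

$$c_n=1-\alpha_n+\alpha_n\alpha_{n+1}-\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots.$$

The terms alternate in sign and their moduli decrease to zero, so $0\le c_n\le1$ and $c_n=1-\alpha_nc_{n+1}$. Fix $r\in(\alpha,1)$. For large $n$ the series is dominated by $\sum_kr^k$, so $c_n\to c:=1/(1+\alpha)$.

For $[x,y]\in A$, put $d_n=|u_n-x|^2$ and $F_n=c_nd_n+(1-c_n)d_{n-1}\ge0$. The recursion for $c_n$ and inequality (2.2), which does not require monotone coefficients, give

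$$F_n-F_{n+1}=c_{n+1}\big((1-\alpha_n)d_n+\alpha_nd_{n-1}-d_{n+1}\big)\ge2c_{n+1}\lambda_{n+1}(y,u_{n+1}-x).\tag{2.4}$$

For step (i), take $[x,y]=[p,0]$. Then $F_n$ is nonincreasing, and $\{u_n\}$ is bounded because $c>0$. Consequently $d_n+\alpha d_{n-1}=F_n/c+o(1)$ has a limit $L$. Therefore

$$\limsup d_n=L-\alpha\liminf d_n,\qquad\liminf d_n=L-\alpha\limsup d_n.$$

Subtracting and using $\alpha<1$, we see that $d_n=|u_n-p|^2$ converges.

For step (ii), let $\{u_n\}$ be bounded. Summing (2.4) yields

$$2c\,(y,w_n-x)\le\frac{F_0}{\Lambda_n}+\frac2{\Lambda_n}\sum_{k=1}^n\lambda_k(c-c_k)(y,u_k-x).$$

The right side tends to $0$, so this inequality can replace (2.3). The rest of (ii), and all of (iii), are unchanged. □

*Remark 2.6.* Theorem 2.5 fails for $\alpha=1$. Take $H=\mathbb R$, $A=0$, $\alpha_n=1$, $\lambda_n=2^n$, $u_{-1}=0$ and $u_0=1$. Then $u_n$ is $1$ for even $n$ and $0$ for odd $n$, so $w_{2m}=2/3$, whereas $w_{2m+1}\to1/3$.
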